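\documentclass[11pt,oneside]{amsart}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rect}{\mathrm{rect}}
\newcommand{\grid}{\mathrm{grid}}

\begin{document}
\title[Gaps between Tilings for Projective Nested Loops]
{Worst-Case Gaps between Fractional, Optimal, and Rectangular Tilings
for Projective Nested Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The communication needed to run a projective loop nest, in which every array is
indexed by a subset of the loop indices, is bounded below by a linear program.
Dinh and Demmel \cite{DD20} showed that rectangular tiles attain this bound for
arbitrary loop bounds, up to factors that depend on the number of loops and
arrays. These factors can be exponential, but in the simplest examples they
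disappear once the cache is slightly enlarged.

We determine their worst case for nests with $n$ arrays whose iterations may be
freely reordered. For $2\log n\le t\le n/\log n$, the best schedule for a cache
of size $2^tM$ can exceed the bound for size $M$ by a factor $2^{\Theta(n/t)}$,
and by no more. When the iterations are divided among processors, the data that
some processor must access can exceed the linear programming bound by
$2^{\Theta(\sqrt n)}$. Giving each processor a rectangle (a product set, with
overlaps allowed) can be worse than the best division by $2^{\Theta(\sqrt n)}$,
and using a processor grid can be worse by $2^{\Theta(\sqrt n\log n)}$. All of
these exponents are tight up to constants. Finally, approximating the parallel
optimum within $2^{\delta\sqrt n}$ is NP-hard for some $\delta>0$. Unless
$\mathrm{P}=\mathrm{NP}$, no efficiently computable bound improves the
worst-case accuracy of the linear program by more than a constant in the
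exponent.
\end{abstract}

\maketitle

\section{Introduction}

Matrix products, tensor contractions and particle interactions all have the form
\begin{equation}\label{eq:nest}
\begin{aligned}
&\text{for }x_1\in[L_1],\dots,\text{for }x_d\in[L_d]:\\
&\qquad\text{operate on }A_1[\phi_1(x)],\dots,A_n[\phi_n(x)],
\end{aligned}
\end{equation}
where each $\phi_j$ keeps some coordinates of $x$ and drops the others. Such a
loop nest is called \emph{projective}. The amount of data that it moves depends
on how its iterations are grouped into tiles.

Hong and Kung \cite{HK81} found the minimum for matrix multiplication, and
\cite{CDK+13,DR16} treated affine nests with long loops. Dinh and Demmel
\cite{DD20} then handled projective nests with arbitrary bounds. Their linear
program (LP) yields both a lower bound and a rectangular tile that meets it, for
any number of loops and arrays. They propose it as the basis of a compiler
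optimization, and as evidence that rectangles are also the right way to divide a
nest among processors.

The sides of their rectangle are real numbers. For a fixed nest, rounding them
costs a constant factor, which \cite{DD20} disregards. To see how this constant
can grow, start from matrix multiplication with all bounds equal to $2$:
\begin{align*}
&\text{for }(x_1,x_2,x_3)\in[2]^3:\\
&\qquad A_1(x_1,x_3)\mathrel{+}=A_2(x_1,x_2)\times A_3(x_2,x_3).
\end{align*}
If a tile may use two entries of each array, the LP proposes a
$\sqrt2\times\sqrt2\times\sqrt2$ tile, while an actual tile has at most two
points. Nesting $r$ copies on separate indices widens the gap to $2^{r/2}$.
Yet with four entries per array the whole nest fits in one tile, so this gap
says little about the quality of the LP.

The closest earlier results that we know of concern database joins. Atserias,
Grohe and Marx \cite[Section 4]{AGM13} showed that the analogous LP bound on the
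size of a join can be off by a factor exponential in the number of attributes,
and that a substantially better approximation is hard. They too hold the size
constraints exactly fixed. This leaves open whether a modestly larger cache
always suffices to attain the LP bound, and whether it always lets rectangles
catch up with other tiles.

We show that the answer to both questions is no, and find the worst case up to
constants in the exponent.
\begin{itemize}
\item With a cache $2^t$ times larger, where $2\log n\le t\le n/\log n$, the
worst-case ratio of optimal communication to the original LP bound is
$2^{\Theta(n/t)}$. If each tile pays for its own data, the same trade-off
separates rectangles from general tiles, up to factors polynomial in $n$
(Corollary~\ref{cor:cache}).
\item For the data accessed per processor, the worst-case ratio of the optimum
to the LP bound is $2^{\Theta(\sqrt n)}$. So is that of the best rectangles to
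the optimum. For processor grids it is $2^{\Theta(\sqrt n\log n)}$
(Theorem~\ref{thm:parallel}).
\item It is NP-hard to approximate the parallel optimum within
$2^{\delta\sqrt n}$, for an absolute constant $\delta>0$
(Theorem~\ref{thm:hard}).
\end{itemize}
These statements are asymptotic in $n$, and they do not contradict the theorems
of \cite{DD20}. They show how large the constants in those theorems must be.

Our tools come from discrepancy theory: Spencer's theorem and the Hadamard
matrices that make it tight \cite{Spe85}, the link between discrepancy and
rounding \cite{LSV86}, partial colorings \cite{LM15}, and the Hadamard
amplification of hardness due to Charikar, Newman and Nikolov \cite{CNN11}.
These tools concern vectors, and so apply directly only to the sides of a
rectangle. Our main step extends the lower bounds to tiles of every shape. We
associate with a tile a \emph{random} rectangle with real sides. Its projections
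are rarely much larger than those of the tile, and none of its sides can
concentrate at $\sqrt2$.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:few} reviews the
LP. We prove the lower bound in Section~\ref{sec:lower} and construct matching
tilings in Section~\ref{sec:tiling}. Section~\ref{sec:examples} derives the three
results above, and Section~\ref{sec:discussion} discusses their limits.

\section{Problem Setup and Notation}\label{sec:setup}

Logarithms are to base $2$. We write $[k]=\{1,\dots,k\}$, $a^+=\max(a,0)$, and
$v(E)=\sum_{i\in E}v_i$. The iteration space of \eqref{eq:nest} is
$I=\prod_i[L_i]$, and $N=|I|$. For $E\subseteq[d]$ let $\pi_E$ be the projection
onto the coordinates in $E$. Then $\phi_j=\pi_{E_j}$ for a set $E_j$, the
\emph{support} of array $j$.

A \emph{tile} is a nonempty set $S\subseteq I$, and its \emph{footprint} is
\[
F(S)=\max_j|\phi_j(S)|.
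\]
Repeating an array changes no footprint, so we may let $n$ be an upper bound on
the number of arrays. For real $M\ge1$, an \emph{$M$-tiling} is a family of
tiles of footprint at most $M$ that covers $I$. Tiles may overlap, in which case
an iteration runs in the first tile containing it. The \emph{cost} of a tiling
is the sum of its footprints. As in \cite{DD20}, a \emph{rectangle} is a product
of subsets of the $[L_i]$. A \emph{grid} is the tiling obtained by cutting each
$[L_i]$ into intervals and taking all products.

Let $T(M)$ be the least number of tiles in an $M$-tiling, and $C(M)$ the least
cost of one. The subscripts $\rect$ and $\grid$ restrict the minimum to tilings
by rectangles and to grids.

In the sequential model, a cache of $M$ words starts empty. Iterations may run
in any order, but each needs all its operands in the cache. Let $Q(M)$ be the
least number of words moved. Then
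\begin{equation}\label{eq:QC}
Q(M)\ge\tfrac12C(2M),\qquad Q(nM)\le2nC(M).
\end{equation}
For the first inequality we may take $M$ to be an integer. Cut a schedule after
every $M$th load, as in \cite{HK81}. Each segment uses only the words it loads
and the at most $M$ words present at the preceding cut. There are at most
$Q(M)/M$ cuts, so the footprints sum to at most $2Q(M)$. For the second
inequality, load and store the data of each tile in turn.

In the parallel model, each of $P$ processors receives at most one tile. Put
\[
W(P)=\min\{M\ge1:T(M)\le P\},
\]
and define $W_\rect$ and $W_\grid$ likewise. However the work is divided, some
processor accesses at least $W(P)$ entries of some array.

We will use one standard covering fact. If $S$ is a nonempty subset of a finite
abelian group $G$, then
\begin{equation}\label{eq:cover}
G\text{ is covered by at most }(1+\ln|G|)\,|G|/|S|\text{ translates of }S.
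\end{equation}
Indeed, $\lfloor(|G|/|S|)\ln|G|\rfloor+1$ random translates miss fewer than one
point in expectation.

\section{Few Arrays}\label{sec:few}

We first review the bound of \cite{DD20}, which is tight up to a constant when
$n$ is fixed. With logarithms to base $2$, their LP reads
\begin{equation}\label{eq:lp}
\max\ \lambda([d])\quad\text{s.t.}\quad
\lambda(E_j)\le\log M\ \ (j\in[n]),\qquad0\le\lambda_i\le\log L_i\ \ (i\in[d]).
\end{equation}
Denote its value by $\log V(M)$, and put
\[
T_\LP(M)=N/V(M),\qquad C_\LP(M)=M\,T_\LP(M).
\]
The quantity $C_\LP(M)$ is their communication bound. Define $W_\LP$ from
$T_\LP$ in the same way as $W$ from $T$.

The following proof of the bound introduces the random rectangle. Given a tile
$S$, let $X$ be uniform on $S$, and for $x\in S$ set
\[
p_i(x)=\Pr[X_i=x_i\mid X_1=x_1,\dots,X_{i-1}=x_{i-1}],\qquad f_i=-\log p_i(X).
\]
Then $f_i\ge0$ and $f([d])=\log|S|$ always. If $S$ is a rectangle, $2^{f_i}$ is
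the size of its $i$th side.

\begin{lem}\label{lem:box}
For every $E\subseteq[d]$ we have $\E\,2^{f(E)}\le|\pi_E(S)|$.
\end{lem}

\begin{proof}
Since $\Pr[X=x]=\prod_ip_i(x)$,
\[
\E\,2^{f(E)}=\sum_{a\in\pi_E(S)}\ \sum_{x\in S,\ \pi_E(x)=a}\
\prod_{i\notin E}p_i(x).
\]
Fix $a$ and generate a string from left to right. At $i\in E$ write $a_i$. At
$i\notin E$ sample from the law of $X_i$ given the string so far. Abort if the
string ceases to be a prefix of a point of $S$. The inner sum is the probability
of never aborting, so it is at most $1$.
\end{proof}

This is an exponential-moment form of the chain-rule proof of Shearer's
inequality and of the box theorem of Bollob\'as and Thomason; see
\cite{BT95,BB12}. By Jensen's inequality, $\lambda_i=\E f_i$ is feasible in
\eqref{eq:lp} with $M=F(S)$. Hence $|S|\le V(F(S))$, and
\[
T_\LP\le T\le T_\rect\le T_\grid,\qquad W_\LP\le W\le W_\rect\le W_\grid.
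\]

Raising the coordinates of an optimal $\lambda$ by a total of $\log K$ raises
each $\lambda(E_j)$ by at most $\log K$. Raising them all the way to $\log L_i$
takes a total of $\log T_\LP(M)$. Therefore
\begin{equation}\label{eq:raise}
V(KM)\ge KV(M)\ \text{ for }1\le K\le T_\LP(M),\qquad F(I)\le M\,T_\LP(M).
\end{equation}
If $F(S)\le M\le F(I)$, apply \eqref{eq:raise} with $F(S)$ in place of $M$ and
$K=M/F(S)$. This gives $|S|/F(S)\le V(M)/M$. Summing over a tiling,
\begin{equation}\label{eq:DD}
C(M)\ge C_\LP(M)\qquad\text{whenever }M\le F(I).
\end{equation}

At a vertex of \eqref{eq:lp}, at most $n$ coordinates satisfy
$0<\lambda_i<\log L_i$. For each of them, rounding $2^{\lambda_i}$ down loses at
most a factor $2$, and so does rounding the number of intervals up. Thus
$T_\grid(M)\le4^nT_\LP(M)$.

\section{The Lower Bound}\label{sec:lower}

Entropy inequalities, which underlie the recent bounds of \cite{DGK+26}, cannot
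by themselves improve on \eqref{eq:lp}. Any feasible $\lambda$ is the vector of
entropies of some independent variables $X_i\in[L_i]$, and these satisfy
$H(\phi_j(X))\le\log M$. We therefore use the fluctuations of $f$ as well as its
mean. We first show that a single loop cannot imitate a side of length $\sqrt2$.
We then turn this into a loss of volume for a block of loops, and finally
combine many blocks.

\subsection{One Loop}

\begin{lem}\label{lem:one}
For every tile and every $i$ we have $\E|f_i-\frac12|\ge\frac14$.
\end{lem}

\begin{proof}
Condition on $X_1,\dots,X_{i-1}$. Let $p$ be the largest probability of a value
of $X_i$, and let $q=1-p$. We distinguish three ranges.
\begin{enumerate}
\item If $p\le\frac12$, then $f_i\ge1$ always.
\item If $\frac12<p\le0.9$, the other values contribute at least
$q(\log\frac1q-\frac12)$. This is concave in $q$, and is at least $\frac14$ at
$q=0.1$ and at $q=\frac12$.
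\item If $p>0.9$, the likeliest value contributes
$p(\frac12-\log\frac1p)>0.3$.\qedhere
\end{enumerate}
\end{proof}

\subsection{One Block}

Let $m\ge64$ be a power of two. Let $h_0,\dots,h_{m-1}\in\{\pm1\}^m$ be the rows
of the Sylvester--Hadamard matrix. They are orthogonal, and $h_0$ is all ones.
For $j\ge1$, the signs of $h_j$ split $[m]$ into two sets of size $m/2$. We call
these $2(m-1)$ sets the \emph{halves} of $[m]$.

In the next lemma, $z_g$ will measure how far a side of the random rectangle is
from its target. The variables $u_B$ account for padding loops, whose only
purpose is to let $M$ grow; the main case is $u_B=0$.

\begin{lem}\label{lem:block}
Let $s\ge0$. Let $z\in\mathbb R^m$, and $u_B\in\mathbb R$ for each half $B$, be
random variables taking finitely many values. Suppose that
$\E\,2^{z(B)-u_B}\le2^s$ and $\E\,2^{-u_B}\le1$ for every $B$. Then
\[
\E\Big[z([m])-\sum_Bu_B\Big]\le9(s+5)-\frac1{\sqrt m}\sum_{g=1}^m\E|z_g|.
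\]
\end{lem}

\begin{proof}
For vectors indexed by halves, let
$\|w\|_*=(\frac1{m-1}\sum_Bw_B^2)^{1/2}$. Put $\sigma=z([m])$ and
$\nu=\|(z(B)^+)_B\|_*$. For $j\ge1$ let $v_j$ be the larger value of $z(B)^+$ on
the two halves given by $h_j$, and let $v_0=0$. On these two halves $z(B)$
equals $(\sigma\pm\langle h_j,z\rangle)/2$, so
\[
\sigma+|\langle h_j,z\rangle|\le2v_j\qquad(j\ge1).
\]
Hence $\sigma^+\le2\min_{j\ge1}v_j\le2\nu$, and
$|\langle h_j,z\rangle|\le|\sigma|+2v_j$ for all $j\ge0$. Orthogonality and the
triangle inequality give
\[
\|z\|_2=\Big(\frac1m\sum_{j=0}^{m-1}\langle h_j,z\rangle^2\Big)^{1/2}
\le|\sigma|+2\nu=2\sigma^+-\sigma+2\nu\le6\nu-\sigma.
\]
Since $\|z\|_2\ge m^{-1/2}\sum_g|z_g|$, it remains to prove
\begin{equation}\label{eq:nu}
6\,\E\nu\le9(s+5)+\sum_B\E u_B.
\end{equation}

Let $w_B=(z(B)-u_B-s)^+$. By Markov's inequality, $\Pr[w_B>a]\le2^{-a}$ for
$a\ge0$. So $\E w_B^2\le2/(\ln2)^2<9$, and $\E\|w\|_*\le3\sqrt2$. Next, every
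real $u$ satisfies
\[
(u-2)^+\le u+(2^{-u}-1)/\ln2,
\]
because the right side is nonnegative and exceeds $u-1/\ln2$. Thus
$\E(u_B-2)^+\le\E u_B$. Finally, $z(B)^+\le(s+2)+w_B+(u_B-2)^+$, so
\[
\E\nu\le\sqrt2\,(s+2)+3\sqrt2+\frac1{\sqrt{m-1}}\sum_B\E(u_B-2)^+.
\]
As $6\sqrt2<9$ and $6<\sqrt{m-1}$, this proves \eqref{eq:nu}.
\end{proof}

\subsection{Multiple Blocks}

Our nests have a \emph{core} of $r$ blocks, each made of $m$ identical
\emph{groups} of one or two loops. We fix a \emph{target} $\theta>0$ such that
$2^\theta$ is at most the product of the bounds in a group. There are also
\emph{padding loops}, each with the same integer bound $R\ge1$. We attach arrays
in one of two ways.

\emph{The narrow nest.} For each block and each half $B$ there is one padding
loop and one array. The array is indexed by that padding loop and by the groups
of the block that lie in $B$. Set
\[
M=R\,2^{\theta m/2},\qquad V_0=R^{2r(m-1)}\,2^{\theta rm}.
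\]

\emph{The wide nest} (for $r\ge2$). There are two padding loops, $y_1$ and
$y_2$. For each block, each half $B$ and each $k\in\{1,2\}$ there is one array.
It is indexed by all loops \emph{except} $y_k$ and the groups of that block that
lie in $B$. Set
\[
M=R\,2^{\theta(r-1/2)m},\qquad V_0=R^2\,2^{\theta rm}.
\]

Both nests have at most $4r(m-1)$ arrays and satisfy $M\le F(I)$. Giving each
group a total weight $\theta$ and each padding loop weight $\log R$ is feasible
in \eqref{eq:lp}, so $V(M)\ge V_0$.

For a group $g$, write $f(g)$ for the sum of $f_i$ over its loops.

\begin{lem}\label{lem:narrow}
Let $s\ge0$. In the narrow nest, every tile with $F(S)\le2^sM$ satisfies
\[
\log|S|\le\log V_0+9r(s+5)-\frac1{\sqrt m}\sum_g\E|f(g)-\theta|,
\]
where the sum runs over all $rm$ groups.
\end{lem}

\begin{proof}
In each block put $z_g=f(g)-\theta$ and $u_B=\log R-f_i$, where $i$ is the
padding loop of $B$. If $E$ is the support of the array of $B$, then
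$z(B)-u_B=f(E)-\log M$. Lemma~\ref{lem:box}, applied to $E$ and to $\{i\}$,
gives the hypotheses of Lemma~\ref{lem:block}. Sum its conclusion over the
blocks. The left sides add up to $\log|S|-\log V_0$.
\end{proof}

Call a tile \emph{off target} if $\E|f(g)-\theta|\ge\frac14$ for every group $g$.

\begin{lem}\label{lem:reuse}
Let $s\ge0$ and $\sqrt m\ge40(s+5)$, and let $S$ be off target.
\begin{enumerate}
\item[(a)] In the narrow nest, $F(S)\le2^sM$ implies $|S|\le2^{-rs}V_0$ and
$|S|/F(S)\le2^{-rs/2}V_0/M$.
\item[(b)] In the wide nest, $F(S)<2^{rs/2}M$ implies $|S|/F(S)<2^{-s}V_0/M$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $9(s+5)-\sqrt m/4\le-(s+5)$.

(a) The first bound follows from Lemma~\ref{lem:narrow}, and it gives the second
when $F(S)\ge M$. Suppose instead that $F(S)=\rho M$ with $\rho<1$. Choose two
complementary halves in each block. The supports of these $2r$ arrays cover the
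core and $2r$ of the padding loops, so
\[
|S|\le(\rho M)^{2r}R^{2r(m-1)-2r}=\rho^{2r}V_0.
\]
The geometric mean of the two bounds on $|S|$ is at most $\rho\,2^{-rs/2}V_0$.

(b) Assume that $|S|/F(S)\ge2^{-s}V_0/M$. We will show that
$F(S)\ge2^{rs/2}M$. Let $u=\log R-f_{y_1}$. Lemma~\ref{lem:box} gives
$\E\,2^{-u}\le1$. Hence $\E u\ge0$, and $\E|u|\le\E u+2$ because
$(-u)^+\le2^{-u}$.

Fix a block and put $z_g=\theta-f(g)+2u/m$ for its groups. If $E$ is the support
of the array that omits $y_1$ and the half $B$, then
\[
z(B)=f(E)-\log|S|+\log(V_0/M).
\]
So $\E\,2^{z(B)}\le2^s$ by Lemma~\ref{lem:box}. Lemma~\ref{lem:block} with all
$u_B=0$ now yields
\begin{align*}
\theta m-\E f(\text{block})+2\,\E u
&\le9(s+5)-\frac{\sqrt m}4+\frac{2\,\E|u|}{\sqrt m}\\
&\le-(s+5)+\frac{\E u+2}4.
\end{align*}
In particular, $\E f(\text{block})\ge\theta m+s+\E u$ for every block.

Choose two complementary halves in each block, and take the corresponding $2r$
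arrays that omit $y_2$. All of them are indexed by $y_1$, and each core loop is
missing from exactly one. Averaging $\log F(S)\ge\E f(E)$ over their supports
gives
\[
\log F(S)\ge(r-\tfrac12)(\theta m+s+\E u)+\log R-\E u\ge\log M+rs/2,
\]
where the last step uses $r\ge2$.
\end{proof}

We will use two kinds of group.
\begin{itemize}
\item A \emph{single} is one loop of bound $2$, with $\theta=\frac12$. By
Lemma~\ref{lem:one}, \emph{every tile} is then off target.
\item A \emph{pair} is two loops of bound $2$, with $\theta=\log3$. A rectangle
has $f(g)\in\{0,1,2\}$, so \emph{every rectangle} is then off target.
\end{itemize}
For pairs there is a non-rectangular tile that meets the target. Take the three
points $\{(1,1),(1,2),(2,1)\}$ in every group and the full range of every
padding loop. In both nests this tile has footprint $M$ and volume $V_0$, as do
its translates in the core $\mathbb Z_2^{2rm}$. By \eqref{eq:cover},
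\begin{equation}\label{eq:tromino}
T(M)\le(1+2rm)\,N/V_0\qquad\text{for pairs.}
\end{equation}

It remains to choose the parameters. Given $n$ and $1\le s\le2^{-10}\sqrt n$,
let $m$ be the least power of two with $\sqrt m\ge40(s+5)$, and let
$r=\lfloor n/(4m)\rfloor$. Then $m<3200(s+5)^2<2^{17}s^2\le n/8$. So $r\ge2$ and
$r\ge n/(8m)$, which gives
\begin{equation}\label{eq:param}
4rm\le n,\qquad rs>2^{-20}\,n/s.
\end{equation}

\begin{thm}\label{thm:lower}
Let $c=2^{-21}$ and $1\le t\le cn$. Each of the following holds for some
projective nest with at most $n$ arrays and some integer $M\le F(I)$:
\begin{enumerate}
\item[(a)] $C(2^tM)\ge2^{cn/t}\,C_\LP(M)$;
\item[(b)] $C_\rect(2^tM)\ge n^{-1}2^{cn/t}\,C(M)$.
\end{enumerate}
In both cases $M$ can be made arbitrarily large by changing only the loop bounds.
\end{thm}

\begin{proof}
If $t\le2^{-10}\sqrt n$, take the narrow nest with $s=t$. Then $rs/2>cn/t$ by
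\eqref{eq:param}. Otherwise take the wide nest with $s=cn/t$, which lies in
$[1,2^{-11}\sqrt n]$. Then $rs/2>cn/s=t$.

In either case, Lemma~\ref{lem:reuse} shows that an off-target tile with
$F(S)\le2^tM$ has $F(S)\ge2^{cn/t}|S|M/V_0$. A tiling by such tiles therefore
costs at least $2^{cn/t}MN/V_0$. For (a), use singles and
$C_\LP(M)\le MN/V_0$. For (b), use pairs and $C(M)\le nMN/V_0$, which follows
from \eqref{eq:tromino}. In all cases $M$ is an integer proportional to $R$, and
$R$ is arbitrary.
\end{proof}

As written, the two loops of a pair index the same arrays and could be fused
into one. To prevent this, choose two complementary halves in each block, and
for each add an array indexed by the first loops of its groups. There are still
at most $4rm$ arrays, no footprint decreases, and the tiles in
\eqref{eq:tromino} keep footprint $M$. So (b) also holds for nests in which no
two loops index the same set of arrays.

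\section{Tiling Construction}\label{sec:tiling}

We now match Theorem~\ref{thm:lower} by rounding a vertex of \eqref{eq:lp}. We
use the partial coloring lemma of Lovett and Meka \cite[Theorem 4]{LM15} in the
following form, obtained by letting their approximation parameter tend to zero.
\begin{quote}
Let $v_1,\dots,v_\ell\in\mathbb R^q$, $x_0\in[-1,1]^q$ and $\gamma\ge0$, with
$\ell e^{-\gamma^2/16}\le q/16$. Then some $x\in[-1,1]^q$ has at least $q/2$
coordinates equal to $\pm1$ and satisfies
$|\langle x-x_0,v_j\rangle|\le\gamma\|v_j\|_2$ for all $j$.
\end{quote}
Iterating this lemma gives Spencer's error of $O(\sqrt n)$ in each constraint.
To obtain a smaller one-sided error, we lower the coordinates slightly before
each iteration.

\begin{lem}\label{lem:round}
There is an absolute constant $\kappa>0$ with the following property. Let
$|J|\le n$, let $D_1,\dots,D_n\subseteq J$, and let $0<t\le\sqrt n$. For each
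$i\in J$, let $\lambda_i$ lie in a given closed interval of length at most $1$.
Then each $\lambda_i$ can be moved to an endpoint $\lambda_i'$ of its interval
so that
\[
\lambda'(D_j)\le\lambda(D_j)+t\quad(j\in[n]),\qquad
\lambda'(J)\ge\lambda(J)-\kappa n/t.
\]
\end{lem}

\begin{proof}
Call a coordinate \emph{free} while it is not at an endpoint. Only free
coordinates move. Phase $k=1,2,\dots$ starts with at most $2^{1-k}n$ of them and
has two steps.

First, lower every free coordinate by $\varepsilon_k=12k^3/t$, stopping early if
it reaches its lower endpoint. Let $U$ be the set that remains free.

Second, if $|U|>2^{-k}n$, rescale the intervals of $U$ to $[-1,1]$ and apply the
partial coloring lemma to the $n+1$ sums over $D_1,\dots,D_n,J$, with
$\gamma=9\sqrt k$. This is allowed because $(n+1)e^{-81k/16}\le2^{-k}n/16$. A sum
with $\mu$ terms in $U$ has a coefficient vector of norm at most $\sqrt\mu/2$,
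so it changes by at most $\frac92\sqrt{k\mu}$. In either case, at most $2^{-k}n$
coordinates are free at the end of the phase. The process therefore terminates.

With $\mu=|D_j\cap U|$, phase $k$ increases the sum over $D_j$ by at most
\[
\tfrac92\sqrt{k\mu}-\varepsilon_k\mu\le\frac{81k}{16\varepsilon_k}
\le\frac t{2k^2}.
\]
These bounds add up to less than $t$. The sum over $J$ decreases in total by at
most
\[
\sum_{k\ge1}\Big(\varepsilon_k2^{1-k}n+\tfrac92\sqrt{k2^{1-k}n}\Big)
=O(n/t+\sqrt n)=O(n/t).\qedhere
\]
\end{proof}

Integer sides are not enough, since incomplete tiles at the boundary can waste a
constant factor in each of $n$ directions. The next lemma chooses endpoints that
avoid this waste. Fix an optimal vertex $\lambda$ of \eqref{eq:lp}, and let
$J=\{i:0<\lambda_i<\log L_i\}$, so that $|J|\le n$.

\begin{lem}\label{lem:bracket}
For each of the two statements below, there are integers
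$1\le\underline b_i\le2^{\lambda_i}\le\overline b_i\le L_i$, with
$\underline b_i=\overline b_i$ for $i\notin J$, such that the statement holds
for every choice of $b_i\in\{\underline b_i,\overline b_i\}$.
\begin{enumerate}
\item[(a)] $\overline b_i\le2\underline b_i$, and $I$ is covered by at most
$3n^2N/\prod_ib_i$ rectangles with sides of size at most $b_i$.
\item[(b)] $\overline b_i\le2n^2\underline b_i$, and some grid with sides at
most $b_i$ has at most $3N/\prod_ib_i$ tiles.
\end{enumerate}
\end{lem}

\begin{proof}
For $i\notin J$ the side $2^{\lambda_i}$ is $1$ or $L_i$, and it divides $L_i$.
Call $i\in J$ \emph{long} if $L_i\ge n^2$, and \emph{short} otherwise.

For a long loop of bound $L$, consider the two lists $p$ and $\lceil L/p\rceil$,
for $1\le p\le\lceil\sqrt L\rceil$. The first starts at $1$, the second starts
at $L$, and their ranges overlap. Within each list, neighbors differ by a factor
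of at most $2$. So we can take $\underline b_i$ and
$\overline b_i\le2\underline b_i$ from these lists. For $b=p$ and for
$b=\lceil L/p\rceil$,
\[
b\lceil L/b\rceil\le p\lceil L/p\rceil\le L+p-1\le(1+1/n)L.
\]
Cutting all long loops into intervals of length at most $b_i$ thus wastes a
factor of at most $(1+1/n)^n<3$.

For (b), give each short loop the endpoints $1$ and $L_i$, which waste nothing.
For (a), give it $\lfloor2^{\lambda_i}\rfloor$ and $\lceil2^{\lambda_i}\rceil$.
Then cover the short loops jointly by applying \eqref{eq:cover} to
$\prod[b_i]$ in the group $\prod\mathbb Z_{L_i}$, whose order is at most
$n^{2n}$. The translates are rectangles, and the further waste is at most
$1+2n\ln n\le n^2$.
\end{proof}

\begin{thm}\label{thm:upper}
For every projective nest with at most $n$ arrays, every $M\ge1$ and every $t>0$,
\begin{equation}\label{eq:upC}
C_\rect(2^tM)\le3n^2\,2^{(\kappa+1)^2n/t}\,C_\LP(M).
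\end{equation}
Moreover, with $\ell=\log(2n^2)$,
\begin{align}
T_\rect(2^{\sqrt n}M)&\le3n^2\,2^{\kappa\sqrt n}\,T_\LP(M),\label{eq:upT}\\
T_\grid(2^{\ell\sqrt n}M)&\le3\cdot2^{\kappa\ell\sqrt n}\,T_\LP(M).\label{eq:upG}
\end{align}
\end{thm}

\begin{proof}
We round within the intervals $[\log\underline b_i,\log\overline b_i]$ of
Lemma~\ref{lem:bracket}(a), keeping $\lambda_i'=\lambda_i$ for $i\notin J$.

Case 1: $t\le\sqrt n$. Apply Lemma~\ref{lem:round} with $D_j=E_j\cap J$. This
gives a $2^tM$-tiling by at most $3n^22^{\kappa n/t}T_\LP(M)$ rectangles. Taking
$t=\sqrt n$ proves \eqref{eq:upT}. Since $t\le n/t$, the cost is at most
$3n^22^{(\kappa+1)n/t}C_\LP(M)$.

Case 2: $\sqrt n<t<(\kappa+1)\sqrt n$. Use the tiling of Case 1 for $\sqrt n$,
and note that $(\kappa+1)\sqrt n\le(\kappa+1)^2n/t$.

Case 3: $t\ge(\kappa+1)\sqrt n$. Put $s=(\kappa+1)n/t\le\sqrt n$. Apply
Lemma~\ref{lem:round} to $-\lambda$, with $D_j=J\setminus E_j$ and with $s$ in
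place of $t$. We obtain
\[
\lambda'([d]\setminus E_j)\ge\lambda([d]\setminus E_j)-s,\qquad
\lambda'([d])\le\lambda([d])+\kappa n/s.
\]
Subtracting, and using $s\le n/s$, gives
$\lambda'(E_j)\le\log M+(\kappa+1)n/s=\log M+t$. So we have a $2^tM$-tiling. Its
cost is at most
\[
3n^2N\max_j2^{-\lambda'([d]\setminus E_j)}
\le3n^22^sN\max_j2^{\lambda(E_j)-\lambda([d])}\le3n^22^sC_\LP(M).
\]
This completes the proof of \eqref{eq:upC}.

For \eqref{eq:upG}, use the intervals of Lemma~\ref{lem:bracket}(b), which have
length at most $\ell$. Apply Lemma~\ref{lem:round} to $\lambda/\ell$ with
$D_j=E_j\cap J$ and $t=\sqrt n$.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

In this section, ``worst case'' means the supremum over all projective nests
with at most $n$ arrays, all loop bounds, and all $M$ or $P$. Asymptotic
notation refers to $n\to\infty$ and hides only absolute constants.

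\subsection{One Processor with a Larger Cache}

\begin{cor}\label{cor:cache}
For $2\log n\le t\le n/\log n$, the worst case of $Q(2^tM)/C_\LP(M)$ is
$2^{\Theta(n/t)}$. For $1\le t\le cn$, the worst case of $C_\rect(2^tM)/C(M)$
lies between $n^{-1}2^{cn/t}$ and $3n^22^{(\kappa+1)^2n/t}$.
\end{cor}

\begin{proof}
In the first range we have $n\le2^{t/2}$ and $n\le2^{n/t}$. By \eqref{eq:QC},
\[
\tfrac12C(2^{t+1}M)\le Q(2^tM)\le2nC(2^{t/2}M).
\]
Apply \eqref{eq:upC} on the right. On the left apply
Theorem~\ref{thm:lower}(a), noting that $t+1\le cn$ for large $n$.

In the second statement, the lower bound is Theorem~\ref{thm:lower}(b). If
$M\le F(I)$, the upper bound follows from \eqref{eq:upC} and \eqref{eq:DD}.
Otherwise the single rectangle $I$ is optimal, since every tiling costs at least
$F(I)$.
\end{proof}

For example, enlarging the cache by a factor $n^a$, for any fixed $a\ge2$, still
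leaves a worst-case gap of $2^{\Theta(n/\log n)}$.

\subsection{Multiple Processors}

A grid corresponds to arranging the processors in a $d$-dimensional array. Join
algorithms do the same \cite{AU10}, and rounding the dimensions of the array is
a known difficulty there \cite{CBS15}.

\begin{thm}\label{thm:parallel}
The worst cases of $W/W_\LP$, $W_\rect/W$ and $W_\rect/W_\LP$ are each
$2^{\Theta(\sqrt n)}$. The worst case of $W_\grid/W$ is
$2^{\Theta(\sqrt n\log n)}$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Both \eqref{eq:upT} and \eqref{eq:upG} have the form
$T_\bullet(2^tM)\le KT_\LP(M)$ for all $M$, with $K\ge1$. We claim that this
implies $W_\bullet(P)\le2^tKW_\LP(P)$. Let $M=W_\LP(P)$. If $T_\LP(M)<K$, then
$F(I)\le KM$ by \eqref{eq:raise}, and one processor suffices. Otherwise
\eqref{eq:raise} gives
\[
T_\bullet(2^tKM)\le KT_\LP(KM)\le T_\LP(M)\le P.
\]
All four upper bounds follow, since $W_\LP\le W\le W_\rect$.

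\emph{General tiles and rectangles.} Take the narrow nest with
$s=2^{-10}\sqrt n$. Then $rs>s$ by \eqref{eq:param}. By
Lemma~\ref{lem:reuse}(a), a $2^sM$-tiling by off-target tiles has at least
$2^sN/V_0$ tiles. For singles, let $P=N/V_0=2^{rm/2}$. Then $W_\LP(P)\le M$ and
$W(P)>2^sM$. For pairs, let $P=T(M)$. By \eqref{eq:tromino},
$P\le nN/V_0<2^sN/V_0$ for large $n$. So $W(P)\le M$ and $W_\rect(P)>2^sM$.

\emph{Grids.} Let $m$ be the largest power of two with $2m\le n$, and choose a
prime $L\in[m^{1/4},2m^{1/4}]$. Take the narrow nest with $r=R=1$, where a group
is one loop of bound $L$ and $\theta=\frac12\log L$. Let $P=N/V_0=L^{m/2}$, so
that $W_\LP(P)\le M$. Let $s=\frac1{100}\sqrt m\log m$.

Consider a grid with footprints at most $2^sM$. Let $b_i$ be the length of its
longest interval in core loop $i$, and put $\omega_i=b_i\lceil L/b_i\rceil/L\ge1$.
The grid has $P'\ge N\prod_i(\omega_i/b_i)$ tiles. Applying
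Lemma~\ref{lem:narrow} to its largest tile gives
\[
\log\frac{P'}P\ge\sum_{i=1}^m
\Big(\frac{|\log b_i-\theta|}{\sqrt m}+\log\omega_i\Big)-9(s+5).
\]
If $b_i\in\{1,L\}$, the $i$th summand is $(\log L)/(2\sqrt m)$. Otherwise $b_i$
does not divide $L$, and $\log\omega_i\ge\log(1+1/L)\ge1/L$. Both quantities are
at least $(\log m)/(8\sqrt m)$. Hence
\[
\log(P'/P)\ge(\tfrac18-\tfrac9{100})\sqrt m\log m-45,
\]
which is positive for large $n$. Thus $W_\grid(P)>2^sW_\LP(P)$, while
$W(P)\le2^{O(\sqrt n)}W_\LP(P)$ by the upper bound already proved.
\end{proof}

If every array starts out evenly distributed, a processor holds at most
$\lceil F(I)/P\rceil\le\lceil W_\LP(P)\rceil$ entries of each, by
\eqref{eq:raise}. The lower bounds above therefore also apply to the words
actually communicated.

\subsection{Three-Dimensional Matching}

The number $\log W_\LP(P)$ is the minimum of $\max_j\lambda(E_j)$ subject to
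$\lambda([d])\ge\log(N/P)$ and $0\le\lambda_i\le\log L_i$. Linear programming
finds it within an additive constant in polynomial time. By
Theorem~\ref{thm:parallel}, this approximates $W$ and $W_\rect$ within
$2^{O(\sqrt n)}$. We now show that this ratio is optimal up to the constant in
the exponent, unless $\mathrm P=\mathrm{NP}$.

A \emph{matching} in a set of triples $\mathcal T\subseteq[m]^3$ is a subset in
which no two triples agree in any position. Petrank \cite{Pet94} proved that,
for some $\varepsilon>0$, it is NP-hard to distinguish sets $\mathcal T$ with a
matching of size $m$ from those whose matchings all have size at most
$(1-\varepsilon)m$. We amplify this gap with a Hadamard matrix, as \cite{CNN11}
did for discrepancy. The additional work is to recover a matching from a tile of
arbitrary shape.

\begin{thm}\label{thm:hard}
There is a constant $\delta>0$ for which the following is NP-hard. Given a
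projective nest with $n$ arrays and all loop bounds equal to $2$, and integers
$M,P$ in binary, distinguish $W_\grid(P)\le M$ from $W(P)>2^{\delta\sqrt n}M$.
\end{thm}

\begin{proof}
By taking disjoint copies of $\mathcal T$, we may assume that $m$ exceeds any
given constant. By adding disjoint triples on new elements, we may assume that
$m$ is a power of two; this at most halves $\varepsilon$. We may also assume
that $d=|\mathcal T|\ge m$.

Create one loop of bound $2$ for each triple. For each position $k\in[3]$ and
each half $B$ of $[m]$, create an array indexed by the triples whose $k$th entry
lies in $B$. Thus $n=6(m-1)$. Set $M=2^{m/2}$ and $P=2^{d-m}$.

If there is a matching of size $m$, take the grid with side $2$ on its triples
and side $1$ elsewhere. This grid has $P$ tiles of footprint $M$.

Now suppose that every matching has size at most $(1-\varepsilon)m$. Let
$s=\varepsilon\sqrt m/200$, and let $S$ be a tile with $F(S)\le2^sM$. Let
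$D_{k,g}$ be the set of triples with $k$th entry $g$, and put
$z_{k,g}=f(D_{k,g})-1$. For each $k$, Lemma~\ref{lem:box} allows us to apply
Lemma~\ref{lem:block} with all $u_B=0$, which gives
\begin{equation}\label{eq:Delta}
\sum_g\E|z_{k,g}|\le\Delta\coloneqq\sqrt m\,\big(9(s+5)+m-\log|S|\big).
\end{equation}
Because $f\ge0$, we have $\sum_{i\in D_{1,g}}(f_i-1)^+\le z_{1,g}^+$. So
\eqref{eq:Delta} implies
\begin{equation}\label{eq:mass}
\sum_i\E f_i\ge m-\Delta,\qquad\sum_i\E(f_i-1)^+\le\Delta.
\end{equation}

Call triple $i$ \emph{heavy} if $f_i\ge\frac23$. We claim that
\begin{equation}\label{eq:light}
\E\big[f_i\mathbf 1_{f_i<2/3}\big]\le4\,\E(f_i-1)^+.
\end{equation}
Condition on $X_1,\dots,X_{i-1}$. The left side vanishes unless one value of
$X_i$ has probability $p>2^{-2/3}$. In that case let $q=1-p<0.371$. The left
side is $p\log\frac1p\le q/\ln2\le1.5q$. The other value has probability $q$ and
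gives $f_i>1.4$, so the right side is at least $1.6q$. This proves
\eqref{eq:light}.

The indicator that $i$ is heavy is at least
$f_i-f_i\mathbf 1_{f_i<2/3}-(f_i-1)^+$. By \eqref{eq:mass} and \eqref{eq:light},
the expected number of heavy triples is at least $m-6\Delta$. Whenever some
$D_{k,g}$ contains $a\ge2$ heavy triples, discard $a-1$ of them. In that case
$z_{k,g}\ge\frac23a-1\ge(a-1)/3$. By \eqref{eq:Delta}, the expected number
discarded over all three positions is at most $9\Delta$.

The remaining heavy triples form a matching of expected size at least
$m-15\Delta$. Hence $\Delta\ge\varepsilon m/15$, that is,
\[
\log|S|\le m+9(s+5)-\varepsilon\sqrt m/15.
\]
For large $m$ the right side is less than $m$, so $P$ such tiles cannot cover
$I$. Therefore $W(P)>2^sM$, and $s\ge\delta\sqrt n$ for $\delta=\varepsilon/500$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

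The LP of \cite{DD20} can be far from attainable when a nest has many arrays,
and rectangles can be far from optimal. Theorem~\ref{thm:lower} shows that, with
arbitrary loop bounds, neither gap closes as $M\to\infty$. On the other hand,
Theorems~\ref{thm:parallel} and~\ref{thm:hard} show that for the parallel problem
the LP already has the best worst-case accuracy available in polynomial time, up
to a constant in the exponent, unless $\mathrm P=\mathrm{NP}$.

We have not optimized constants, and our lower bounds become nontrivial only for
very large $n$. They say nothing about kernels with three or four arrays. As in
\cite{DD20}, we allow every reordering of the iterations but no algebraic
rewriting of the loop body. The comparison of rectangles with general tiles
charges each tile for its own data; the bounds on $Q$ make no such assumption.

Three questions remain. First, our separation of rectangles from general tiles
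uses loops of bound $2$, and we do not know the size of that gap when all loops
are long. Second, the rectangles of Lemma~\ref{lem:bracket}(a) may overlap and
wrap around. For partitions into products of intervals, our results place the
parallel gap only between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.
Third, our examples use arrays of high dimension, and it would be useful to know
the trade-off as a function of that dimension as well as of $n$.

\end{document}
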